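# How Much Temptation Can Learning with Aspiration Levels Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players in $k$ fixed groups keep their action if it earns at least the population average and experiment otherwise. This rule is known to select cooperation in a class of games where cooperation maximizes the joint payoff. I determine how far that conclusion extends in the prisoner's dilemma with uniform experimentation. Let $\theta>0$ be the gain in joint payoff when one of two cooperators defects, divided by the loss when both do. If first the noise vanishes and then $k$ grows, cooperation is selected for $\theta<\theta^*$ and defection for $\theta>\theta^*$, where $\theta^*\approx5.21$ solves an explicit equation. If the noise vanishes subexponentially in $k$, the threshold is $3/4$, and above it only one pair in eight cooperates. For symmetric $n$-player games and each $k\ge2$, I also give the weakest condition on the joint payoff function that guarantees efficiency as the noise vanishes.

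*JEL classification numbers:* C72, C73, L13.

## 1 Introduction

People who judge their own results by what others earn may end up cooperating without ever intending to. Dixon (2000) established this for a continuum of duopolies in which firms experiment whenever their profit is below the average. Oechssler (2001) obtained the same conclusion for finitely many groups of any size by means of stochastic stability. He assumes that the joint payoff has a symmetric maximum and that a single player can raise it at any other symmetric profile.

Both arguments rest on the fact that a cooperating group can never fall below the average. This fails as soon as exploiting a cooperator creates more surplus than it destroys. One defection then lifts the average and upsets every cooperator in the population. It is natural to guess that the result ends at this point.

In this note I show that it ends much later, and I locate the point. Take a prisoner's dilemma in which mutual cooperation pays 2, mutual defection 1, being exploited 0, and exploiting $\beta$. Oechssler's result covers $\beta<4$. For $\beta>4$, universal cooperation and universal defection are both stochastically stable, so counting trembles cannot separate them. With uniform experimentation, however, one of them takes all but an exponentially small share of the limit distribution as the number of groups grows. It is cooperation up to $\beta\approx14.42$, and beyond that it is the outcome with the lowest joint payoff (Proposition 2). Most of this range relies on extremely rare trembles. If they vanish only subexponentially in the number of groups, cooperation ends at $\beta=5.5$ and gives way to perpetual experimentation (Proposition 3).

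I first settle the corresponding question for a fixed number of groups. Proposition 1 gives a necessary and sufficient condition for the joint payoff function alone to guarantee efficiency. It shows that Oechssler's hypothesis is essentially the right one for two groups and can be relaxed by one player for each further group.

Related work studies a single pair with aspirations based on its own past (Karandikar et al., 1998), or social aspirations under random matching (Palomino and Vega-Redondo, 1999; Posch, 2001). I know of no earlier thresholds of the present kind for fixed groups. Several of the tools are borrowed. The copying argument in Section 2 is the one Yongacoglu, Arslan and Yüksel (2023) use for satisficing paths in symmetric games. The reduction to a chain on the absorbing states is as in Fudenberg and Imhof (2006), and exponential reweighting is standard (Dembo and Zeitouni, 1998). That the order of limits can matter is known from other dynamics (Binmore, Samuelson and Vaughan, 1995).

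## 2 Aspiration learning

The model is that of Oechssler (2001). Each of $k\ge2$ fixed groups repeatedly plays an $n$-player game with finite action set $A$. The game is symmetric: a player's payoff depends only on her own action and on how many of her opponents use each action. The sum of the payoffs at profile $a$ is the joint payoff $\Pi(a)$.

A player is *satisfied* if her current payoff is at least the average over all $nk$ players. An unsatisfied player draws her next action from a fixed distribution with full support. A satisfied player repeats her action, except that with probability $\varepsilon$ she trembles and also makes a draw with full support. All draws are independent. Let $\mu_\varepsilon$ be the stationary distribution and $\mu^*$ its limit as $\varepsilon\to0$. States in the support of $\mu^*$ are *stochastically stable*. They lie in absorbing sets of the unperturbed process ($\varepsilon=0$).

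Call a symmetric profile $d^n=(d,\dots,d)$ a *$j$-local maximum* if no change of actions by at most $j$ players raises $\Pi$.

**Proposition 1** *Fix $k\ge2$ and a symmetric function $\Pi$ on $A^n$. The following are equivalent.*

*(i) In every symmetric game with joint payoff function $\Pi$, the distribution $\mu^*$ is concentrated on states in which every group maximizes $\Pi$.*

*(ii) Some symmetric profile maximizes $\Pi$, and every symmetric $(k-1)$-local maximum maximizes $\Pi$.*

**Proof.** Assume (ii), and let $c^n$ maximize $\Pi$. Consider the following *copying step*, which has positive probability without trembles. A group whose members are all unsatisfied moves to $c^n$. In any other group, the unsatisfied members adopt the action of a satisfied one.

Members of a group who use the same action earn the same payoff. Hence a group with an unsatisfied member either loses one of the actions it uses or moves to $c^n$, where it is satisfied forever. Repeated copying therefore ends in a state with equal payoffs, and the absorbing sets are exactly these states. Let $\Omega$ consist of those in which every group maximizes $\Pi$. Once some group plays $c^n$, copying leads to $\Omega$.

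By Ellison (2000, Theorem 2), $\mu^*(\Omega)=1$ if two conditions hold:

- Moving from $\Omega$ to an absorbing state outside it takes at least $k$ trembles.
- Every other absorbing state is joined to $\Omega$ by a chain of distinct absorbing states in which the last link takes at most $k-1$ trembles and each earlier link takes one.

The first holds because a group in which nobody trembles keeps earning the maximum. For the second, suppose group 1 uses several actions. Let a user of its rarest action tremble to another action used in the group, and then apply copying steps. Either $\Omega$ is reached, or the pair (number of actions used in group 1, number of users of its rarest action) falls lexicographically. So single trembles lead to $\Omega$ or to an absorbing state outside $\Omega$ in which group 1 plays a symmetric profile. By (ii), at most $k-1$ trembles now raise the joint payoff of group 1. All other groups become unsatisfied and can move to $c^n$. This proves (i).

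Now suppose (ii) fails. Rank the actions and divide $\Pi$ as follows. At a symmetric profile it is shared equally. At any other profile, each user of the highest-ranked action present receives $B$, and the others share the remainder equally. For large $B$ the former are always satisfied and the latter never are. Thus one step can make every group's profile symmetric, after which unsatisfied groups can move to a best symmetric profile until nobody is unsatisfied. So every absorbing set is a single state in which all groups play symmetric profiles. If no symmetric profile maximizes $\Pi$, (i) fails.

Otherwise some $(k-1)$-local maximum $d^n$ is not a global maximum, which implies $k\le n$. Rank $d$ first, and let $s^d$ be the state in which everybody plays $d$. Starting there, fewer than $k$ trembles cannot lift the average above $\Pi(d^n)/n$, so players who have not trembled keep playing $d$. Reaching another absorbing state therefore takes at least $k$ trembles. Conversely, one tremble per group suffices to reach $s^d$ from any absorbing state.

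The stochastically stable states are the roots of the cheapest trees on the absorbing states, with costs counted in trembles (Young, 1993). In a cheapest tree with another root, delete the edge leaving $s^d$ and join the old root to $s^d$. The cost does not rise. Hence $s^d$ is stochastically stable and (i) fails. ∎

For $k>n$, the second requirement in (ii) holds automatically. The first requirement cannot be removed by adding groups. The next section asks what happens without it.

## 3 The prisoner's dilemma

From now on the game is

| | defect | cooperate |
|---|---|---|
| **defect** | $\alpha$ | $\beta$ |
| **cooperate** | $\gamma$ | $\delta$ |

with row payoffs $\beta>\delta>\alpha>\gamma$, and all draws are uniform. Let $s^c$ and $s^d$ denote universal cooperation and universal defection, and put
$$\theta=\frac{\beta+\gamma-2\delta}{2(\delta-\alpha)}.$$
Oechssler's class is $-1<\theta<0$. Proposition 1 gives $\mu^*(s^c)=1$ whenever $\theta\le0$ and $k\ge3$. So assume $\theta>0$.

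Let $X$, $Y$ and $Z$ count the cooperating, mixed and defecting groups. The average payoff is
$$\delta+(\delta-\alpha)\frac{\theta Y-Z}{k}.$$
In a mixed group the defector is always satisfied and the cooperator never is. Defecting groups are unsatisfied except in $s^d$. Cooperating groups are satisfied if and only if $Z\ge\theta Y$.

Call a state other than $s^c$ and $s^d$ *calm* if $Z\ge\theta Y$, and *restless* otherwise. A group is *free* if both its members are unsatisfied, and *active* if it is free or mixed. Without trembles, groups move independently as follows, and inactive groups stay put.

| from \ to | cooperating | mixed | defecting |
|---|---|---|---|
| free | 1/4 | 1/2 | 1/4 |
| mixed | 0 | 1/2 | 1/2 |

For weights $p,q>0$ define
$$u=u(p,q)=\frac{p+q}{2},\qquad v=v(p,q)=\frac{1+2p+q}{4}.$$
Let primes denote the next period. In a state with $Y$ mixed and $F$ free groups, the unperturbed process satisfies
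$$E\big[p^{Y'}q^{Z'}\big]=u^Yv^F. \tag{1}$$

The threshold is defined through these functions. For $\tau\ge5$ put
$$p_0=\frac1{2(1+\tau)},\qquad q_0=\frac{2\tau}{3(1+\tau)},\qquad V=p_0q_0^\tau,$$
$$G(\tau)=\min\Big\{\ln\frac{uv^\tau}{V}\;:\;p,q>0,\ pq^\tau=V\Big\}.$$
Note that $4p_0+3q_0=2$.

**Lemma 1** *$G$ is continuous and strictly decreasing on $[5,\infty)$, and $G(5)>0>G(6)$. At the minimizer, $v<1/2<\min\{q,q_0\}$, and for some $r\in(0,1)$*
$$\frac p{2u}+\frac{\tau p}{2v}=r,\qquad \frac q{2u}+\frac{\tau q}{4v}=\tau r. \tag{2}$$

**Proof.** Write $p=p_0e^{-\tau\lambda}$ and $q=q_0e^\lambda$. The objective $g(\lambda)$ is strictly convex and tends to infinity in both directions. Its derivative is the second left-hand side in (2) minus $\tau$ times the first, so (2) holds at the unique minimizer. Adding the two equations gives $(1+\tau)r=1+\tau(1-1/(4v))$, so $r<1$.

Rearranging (2) yields
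$$\frac qp=\tau\,\frac{2v+2\tau u}{2v+\tau u}\in(\tau,2\tau).$$
Since $q/p=(4\tau/3)e^{(1+\tau)\lambda}$, we get $(3/4)^{1/6}<e^\lambda<(3/2)^{1/6}$. In particular $\lambda<0.068$. As $5/9\le q_0<2/3$, it follows that $1/2<q<5/7$. Together with $p<q/5$ this gives $v<1/2$.

The minimizer varies smoothly with $\tau$, and $d\ln V/d\tau=\ln q_0$. Holding $q$ fixed and setting $p=V/q^\tau$, the envelope theorem gives
$$G'(\tau)=r\ln\frac vq+(1-r)\ln\frac v{q_0}<0.$$
For $\tau=6$ we have $g(0)=\ln\frac92+6\ln\frac34<0$. For $\tau=5$ we have $g(0)=\ln\frac{23}6+5\ln\frac{31}{40}>0.069$ and $g'(0)=\frac5{23}-\frac{25}{31}\in(-0.6,0)$. By convexity, $G(5)>0.069-0.6\times0.068>0$. ∎

Let $\theta^*\in(5,6)$ be the zero of $G$. Numerically, $\theta^*\approx5.21$.

**Proposition 2** *Consider a prisoner's dilemma with $\theta>0$ and uniform draws. For every $k\ge2$, the stochastically stable states are $s^c$ and $s^d$. As $k\to\infty$,*
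$$\mu^*(s^c)\to1\ \text{ if }\theta<\theta^*,\qquad \mu^*(s^d)\to1\ \text{ if }\theta>\theta^*,$$
*in both cases at an exponential rate.*

The idea is to compare two rare exits from the restless states. All groups may happen to defect at once, which has probability about $(3/8)^k$ per period. Or defecting groups may stay numerous enough, period after period, to keep the cooperators satisfied until everybody has joined them. The two exits are equally unlikely, on the exponential scale, at $\theta^*$.

**Proof.** *Step 1: Reduction to the unperturbed process.* From any calm or restless state, all active groups may turn to defection. The result is $s^d$, or a calm state with $Y=0$ from which $s^c$ can be reached. So $s^c$ and $s^d$ are the only absorbing sets.

From either of them, exactly one player switches with probability $k\varepsilon+O(\varepsilon^2)$. In both cases the result is one mixed group and $k-1$ free groups. Let $h$ be the probability that the unperturbed process then ends in $s^c$. We have $0<h<1$, since the mixed group may turn to defection while the others all cooperate or all defect.

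Observed only in $\{s^c,s^d\}$, the perturbed process moves to $s^c$ with probability $k\varepsilon h+O(\varepsilon^2)$, and to $s^d$ with probability $k\varepsilon(1-h)+O(\varepsilon^2)$. Hence $\mu^*(s^c)=h$ and $\mu^*(s^d)=1-h$.

For the rest of the proof let $\varepsilon=0$, and start in the restless state $(Y,Z)=(1,0)$. Let $N\ge1$ be the expected number of restless periods. In a calm state, $10Y+8Z$ falls in expectation by $Y+Z\ge1$. A spell of calm states therefore lasts at most $10k$ periods in expectation, and the expected time to absorption is at most $11kN$.

*Step 2: The exit to defection.* From a nonabsorbing state with $Y$ mixed groups, $s^d$ follows with probability at most $2^Y4^{-k}$, with equality if the state is restless. Moreover, $Y'$ is binomial with success probability $1/2$ and at most $k$ trials, so $E[2^{Y'}]\le(3/2)^k$. Absorption in $s^d$ exactly two periods later thus has probability at most $(3/8)^k$. Summing over periods,
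$$1-h\le2\cdot4^{-k}+11kN(3/8)^k\le12kN(3/8)^k. \tag{3}$$

If $\theta\ge1$, every state with $Y>k/2$ is restless. From a restless state, absorption in $s^d$ exactly two periods later then has probability at least
$$\sum_{y>k/2}\binom ky2^{-k}\,2^y4^{-k}=(3/8)^k\,P\big(\mathrm{Bin}(k,2/3)>k/2\big).$$
These events are disjoint for different periods. So for $\theta\ge1$ and large $k$,
$$1\ge1-h\ge\tfrac12N(3/8)^k. \tag{4}$$

*Step 3: The case $\theta>\theta^*$.* Say that a *run* starts in a restless period if the process then reaches $s^c$ through calm states only.

Fix $\tau\in(\theta^*,\theta]$, so that $G(\tau)<0$. Multiply both the minimizer and $(p_0,q_0)$ by a factor $\kappa<1$, and call the results $(p,q)$ and $(p_1,q_1)$. By Lemma 1, if $\kappa$ is close to 1, then $u=u(p,q)$ and $v=v(p,q)$ satisfy
$$uv^\tau\le pq^\tau=p_1q_1^\tau,\qquad v\le\min\{q,q_1\}.$$
In a calm state $Z\ge\tau Y$, and therefore
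$$u^Yv^Z=(uv^\tau)^Yv^{Z-\tau Y}\le\min\{p^Yq^Z,\;p_1^Yq_1^Z\}.$$

By (1), the process $p^Yq^Z$, stopped on leaving the calm states, is a nonnegative supermartingale. It equals 1 at $s^c$. Hence the probability of reaching $s^c$ from a calm state through calm states is at most $E[p^{Y'}q^{Z'}]=u^Yv^Z\le p_1^Yq_1^Z$. Applying (1) once more, a run starts in a restless state with probability at most
$$\varphi(Y)=u_1^Yv_1^{k-Y},\qquad\text{where }u_1=u(p_1,q_1),\ v_1=v(p_1,q_1).$$
Here
$$u_1<v_1\le\frac{6+5\tau}{12(1+\tau)}\le\frac{31}{72},\qquad\frac{u_1+v_1}2=\frac{1+2\kappa}8<\frac38.$$

Given a restless period, consider the expected value of $\varphi$ in the next restless period, counted as zero if there is none. Since $Y'\sim\mathrm{Bin}(k,1/2)$, the case in which that period follows immediately contributes at most $((1+2\kappa)/8)^k$. Otherwise the next state must be calm, which requires $Y'\le k/6$. By Hoeffding's inequality, this case contributes at most $e^{-2k/9}(31/72)^k\le0.35^k$. Summing over restless periods,
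$$h\le\varphi(1)+N\Big[\Big(\frac{1+2\kappa}8\Big)^k+0.35^k\Big].$$
We have $\varphi(1)\le(31/72)^k$, and $N\le2(8/3)^k$ by (4). So $h\to0$ exponentially.

*Step 4: The case $\theta<\theta^*$.* I will find $\rho>0$ such that, for large $k$ and from every restless state, a run starts with probability at least $(3/8)^ke^{\rho k}$. It starts in the current period if $\theta<3/2$, and in the next period if $\theta\ge3/2$. At most one run ever occurs, so this gives $1\ge N(3/8)^ke^{\rho k}$. Then (3) yields $1-h\le12ke^{-\rho k}$, as required.

To *steer* with weights $(p,q)$ means to require the following outcome, up to rounding. The mixed groups split into mixed and defecting ones in the ratio $p:q$. The free groups split into cooperating, mixed and defecting ones in the ratio $1:2p:q$. Under the transition law reweighted by $p^{Y'}q^{Z'}$, this is the rounded mean outcome, so by Stirling's formula it has probability at least $k^{-O(1)}$. By (1), its true probability is at least
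$$k^{-O(1)}\,\frac{u^Yv^F}{p^{Y'}q^{Z'}}. \tag{5}$$
I will steer for a number of periods that does not depend on $k$, so all rounding errors are $O(1)$.

A run can be *finished* from a calm state with $M<k$ active groups by letting all of them turn to defection and then to cooperation. This has probability at least $16^{-M}$.

Suppose first that $\theta<3/2$. Steer with weights $(1/3,1)$ for $J$ periods. With $M=Y+F$ active groups, this gives $Y'=M/4$ and $Z'\ge3M/8$ up to rounding. So $M$ remains of order $k$, and every new state is calm. By (5), each period has probability at least
$$k^{-O(1)}\big(\tfrac23\,3^{1/4}\big)^M\ge k^{-O(1)}e^{-0.131M}.$$
In each period $44Y+32F$ falls by $9M$, up to rounding. The values of $M$ therefore sum to less than $5k$. Since $M$ does not increase, at most $5k/J$ groups are active at the end. After finishing, the run has probability at least $k^{-O(1)}e^{-0.655k}16^{-5k/J}$. For a large fixed $J$ and large $k$ this exceeds $2^{-k}$, which suffices.

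Now suppose $3/2\le\theta<\theta^*$. Fix $\tau$ with $\max\{\theta,5\}<\tau<\theta^*$, so that $G=G(\tau)>0$. Let $u_0=u(p_0,q_0)$ and $v_0=v(p_0,q_0)$, and note that $u_0+v_0=3/4$. The path has three stages, and polynomial factors are omitted from their probabilities.

1. Require $Y_0=\frac43u_0k$ mixed groups in the next period. This has probability
$$\binom k{Y_0}2^{-k}=(3/8)^k\,u_0^{-Y_0}v_0^{-(k-Y_0)}.$$
Since $Y_0/k=(3+4\tau)/(9+9\tau)>2/5$ and $\theta\ge3/2$, the new state is restless.

2. Steer once with weights $(p_0,q_0)$. This leads to $Y_1=\frac43p_0k$ and $Z_1=q_0k=\tau Y_1$. By (5), the probability is $u_0^{Y_0}v_0^{k-Y_0}V^{-Y_1}$.

3. For $j=1,\dots,J-1$, steer with the minimizer in the definition of $G(\tau)$. By (2), the state $(Y_j,\tau Y_j)$ leads to $(Y_{j+1},\tau Y_{j+1})$ with $Y_{j+1}=rY_j$. By (5), the probability is $e^{GY_j}V^{Y_j-Y_{j+1}}$.

Because $\tau>\theta$ and each $Y_j$ is of order $k$, the states reached in stages 2 and 3 are calm despite rounding. The product of the probabilities telescopes to
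$$(3/8)^k\,V^{-Y_J}\exp\Big(G\sum_{j=1}^{J-1}Y_j\Big)\ge(3/8)^ke^{GY_1},$$
since $V<1$. Finishing costs a further factor $16^{-(1+\tau)r^{J-1}Y_1}$, which is at least $e^{-GY_1/2}$ for a large fixed $J$. As $Y_1=\frac43p_0k$, any $\rho\in(0,\frac23p_0G)$ will do. ∎

Proposition 2 lets the noise vanish before the population grows. The last result shows which part of the cooperative range survives when trembles are not exponentially rare.

**Proposition 3** *Consider a prisoner's dilemma with $\theta>0$ and uniform draws. Let $k\to\infty$ and $\varepsilon=\varepsilon_k\to0$ with $\ln(1/\varepsilon_k)=o(k)$. Under $\mu_\varepsilon$, the vector $(X,Y,Z)/k$ converges in probability to $(1,0,0)$ if $\theta<3/4$, and to $(1/8,1/2,3/8)$ if $\theta>3/4$.*

**Proof.** Write $\mu=\mu_\varepsilon$, and let $\eta=\varepsilon/2$ be the probability that a satisfied player switches. Let $H$ be the set of restless states, and let $L$ consist of the calm states and $s^c$. From any other state, $s^d$ is entered with probability at most $2^{-k}$. It is left with probability at least $\eta$. So $\mu(s^d)\le2^{-k}/\eta$ is exponentially small.

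*The case $\theta>3/4$.* Fix $\omega\in(0,2\theta-3/2)$. In every state, each group becomes mixed with probability at most $1/2$. By Hoeffding's inequality, $\mu(Y>(1/2+\omega)k)$ is exponentially small. From a restless state with $Y\le(1/2+\omega)k$,
$$E[Y']=k/2,\qquad E[Z']\le(k+Y)/4\le(3/8+\omega/4)k.$$
As $3/8+\omega/4<\theta/2$, the next state is restless except with exponentially small probability. Hence the stationary probability $f$ of entering $L$ in a given period is exponentially small. The probability of leaving $L$ is also $f$.

Let $x,y,z$ be the expectations under $\mu$ of $X/k$, $Y/k$, $Z/k$, each multiplied by the indicator of $L$. Stationarity gives
$$y=\frac{y+z}2+2\eta(1-\eta)x+O(f),\qquad z=\frac{(1-\eta)y}2+\frac z4+\eta^2x+O(f).$$
The first equation implies $\eta x\le y/2+O(f)$. Inserting this in the second gives $z\le\frac23y+O(f)$. But $z\ge\theta y\ge\frac34y$ by the definition of $L$. So $y$ and $z$ are $O(f)$ and $x=O(f/\eta)$, whence $\mu(L)=x+y+z\to0$.

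Thus, with probability tending to one, the two periods preceding a given one are both restless. By the law of large numbers, the first produces $Y/k\to1/2$. The second then produces $Y/k\to1/2$ and $Z/k\to(1+1/2)/4=3/8$.

*The case $\theta<3/4$.* Fix $J$. The statements in this paragraph hold with probability tending to one, uniformly in the initial state, and up to errors $o(k)$. One period after a restless state we have $Y=k/2$. So the number $M$ of active groups is of order $k$, and $Y\ge M/2$. From any state with these two properties,
$$Y'=M/2,\qquad Z'=(M+Y)/4\in[3M/8,\,M/2].$$
Since $\theta<3/4$, the new state is calm, and it has both properties again. Hence a restless period $t$ is followed by calm periods $t+2,\dots,t+J$.

Among any $J$ consecutive periods, at most two can be restless and be followed in this way. By stationarity, $\limsup\mu(H)\le2/J$. As $J$ is arbitrary, $\mu(H)\to0$.

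Finally, the expected change of $10Y+8Z$ is $-(Y+Z)+O(\eta k)$ on $L$ and at most $10k$ elsewhere. Its average under $\mu$ is zero. Therefore
$$E_\mu[(Y+Z)/k]=O\big(\eta+\mu(H)+\mu(s^d)\big)\to0.\qquad∎$$

For $3/4<\theta<\theta^*$, the limit distribution thus predicts that almost surely everybody cooperates in a large population, while at subexponentially small noise only one pair in eight does. Propositions 2 and 3 leave open the two boundary values of $\theta$ and the thresholds for nonuniform draws.
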